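# ON THE STATIONARY POINTS OF THE QUARTIC REFORMULATION OF THE GENERALIZED NONLINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Friedlander, and Santos recast the generalized nonlinear complementarity problem for $C^1$ functions $F$ and $G$ on a polyhedral cone $\{y \mid Ay\ge 0,\ By=0\}$ as a smooth minimization problem with simple bounds. Their main theorem says that a stationary point yields a solution if, at that point, $F'$ is nonsingular and $G'[F']^{-1}$ is positive definite in the null space of $B$. A short proof is given that consists of differentiating the merit function along two explicit feasible directions. It uses neither multipliers for the bounds nor an analysis of active constraints. Under the same hypotheses on the Jacobians, the proof remains valid when $Ay$ is constrained to an arbitrary closed convex cone and the complementarity term is raised to any power $p\ge 1$.

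**Key words.** complementarity, box-constrained optimization, stationary points, feasible directions

**AMS subject classifications.** 90C33, 90C30

## 1. Introduction.

Let $F,G:\mathbb{R}^n\to\mathbb{R}^n$ be of class $C^1$, let $\mathcal K\subseteq\mathbb{R}^n$ be a closed convex cone, and put $\mathcal K^\circ=\{u \mid \langle u,y\rangle\ge 0\ \ \forall\, y\in\mathcal K\}$. A point $x$ solves the generalized nonlinear complementarity problem (GNCP) if

$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^\circ,\qquad \langle F(x),G(x)\rangle=0. \tag{1}$$

Except in section 3, the cone is polyhedral. It is described by matrices $A\in\mathbb{R}^{q\times n}$ and $B\in\mathbb{R}^{s\times n}$, and Farkas' lemma gives the form of $\mathcal K^\circ$:

$$\mathcal K=\{y \mid Ay\ge 0,\ By=0\},\qquad \mathcal K^\circ=\{A^T\lambda+B^T\eta \mid \lambda\ge 0,\ \eta\in\mathbb{R}^s\}.$$

In [4], Andreani, Friedlander, and Santos attach to (1) a smooth merit function, to be minimized under simple bounds, whose evaluation involves no projections. Their main result [4, Theorem 2] is that a stationary point solves (1) if $F'(x)$ is nonsingular and $G'(x)[F'(x)]^{-1}$ is positive definite in the null space of $B$. The proof works with the full Karush–Kuhn–Tucker (KKT) system and ends with a study of the active bounds. The purpose of this note is to prove the same theorem more simply.

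The idea is to move the point in two ways. First, $F(x)$ and its slack variable are *translated* together, against the residual of the condition $G(x)\in\mathcal K^\circ$. This decreases the merit function unless that residual is zero. Once it is zero, what is left of the merit function is a quadratic form in $F(x)$ and the slack. *Shrinking* both toward the origin then decreases it, unless it is zero already.

The reformulation of [4] continues the approach of [2] for variational inequalities. Related stationary-point results were obtained in [6] for a general linear complementarity problem, in [3] for second-order cones, and in [1] for the natural merit function. An unconstrained reformulation of the polyhedral GNCP is studied in [9]. These works concern other problems or other merit functions. We know of no proof of [4, Theorem 2] simpler than the original, so it is with the original that we compare ours.

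In [8], Tseng, Yamashita, and Fukushima had used positive definiteness of $G'[F']^{-1}$ for a general cone, with merit functions that require projections. The device of building a descent direction for one of two complementary quantities from the partial gradient with respect to the other is also known; see Geiger and Kanzow [7]. Our first direction is in that spirit. The second is an application of Euler's identity for homogeneous functions.

Section 2 contains the new proof and compares it with the original. It then derives the variants given in [4] for affine data and for the orthant. Section 3 extends the argument to other cones and exponents, and section 4 concludes.

*Notation.* The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are Euclidean, inequalities between vectors are componentwise, and $e_i$ is the $i$th coordinate vector. A direction $d$ is *feasible* at a feasible point $w$ if $w+td$ is feasible for all small $t>0$. The point is *stationary* if the directional derivative $\partial_d f$ of the objective is nonnegative for every feasible $d$. For simple bounds this is the usual KKT condition: each partial derivative is nonnegative if its variable is at its lower bound, and is zero otherwise. A matrix $H$, not necessarily symmetric, is *positive definite in the null space of $B$* if $\langle v,Hv\rangle>0$ whenever $Bv=0$ and $v\neq 0$. Semidefiniteness is defined likewise.

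## 2. Equivalence results.

Fix $\rho>0$. The reformulation introduced in [4] is

$$\min\ f(x,z,\lambda,\eta)\quad\text{subject to}\quad z\ge 0,\ \ \lambda\ge 0, \tag{2}$$

where $z,\lambda\in\mathbb{R}^q$, $\eta\in\mathbb{R}^s$, and

$$f(x,z,\lambda,\eta)=\|AF(x)-z\|^2+\|BF(x)\|^2+\rho\langle z,\lambda\rangle^2+\|G(x)-A^T\lambda-B^T\eta\|^2 .$$

The variables $z,\lambda,\eta$ are called $z^1,\lambda^1,\lambda^2$ in [4]. We begin with the elementary link between (1) and (2), which is [4, Theorem 1].

**Theorem 1.** *A point $x$ solves* (1) *if and only if $f(x,z,\lambda,\eta)=0$ for some $z\ge 0$, $\lambda\ge 0$, and $\eta$.*

*Proof.* The three norms in $f$ vanish for some such $z,\lambda,\eta$ exactly when $F(x)\in\mathcal K$ and $G(x)\in\mathcal K^\circ$. Whenever they vanish, $\langle F(x),G(x)\rangle=\langle AF(x),\lambda\rangle+\langle BF(x),\eta\rangle=\langle z,\lambda\rangle$. ∎

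We now prove the main theorem of [4].

**Theorem 2.** *Let $(x,z,\lambda,\eta)$ be a stationary point of* (2). *If $J=F'(x)$ is nonsingular and $H=G'(x)J^{-1}$ is positive definite in the null space of $B$, then $f(x,z,\lambda,\eta)=0$ and $x$ solves* (1).

*Proof.* Put $v=G(x)-A^T\lambda-B^T\eta$ and $\theta=\langle z,\lambda\rangle\ge 0$. Since $\nabla_\eta f=-2Bv$ and $\nabla_\lambda f=2(\rho\theta z-Av)$, stationarity gives

$$Bv=0,\qquad Av\le\rho\theta z,\qquad \langle Av,\lambda\rangle=\rho\theta^2. \tag{3}$$

From now on only $(x,z)$ moves.

*Translation.* The direction $d_1=-(J^{-1}v,\,Av)$ is feasible, because $z-tAv\ge(1-t\rho\theta)z\ge 0$ for small $t>0$. Along $d_1$ the derivatives of $F$ and $G$ are $-v$ and $-Hv$, so those of $AF-z$ and $BF$ are zero. Only the last two terms of $f$ contribute, and (3) yields

$$0\le\partial_{d_1}f=-2\rho^2\theta^3-2\langle v,Hv\rangle. \tag{4}$$

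As $Bv=0$, the hypothesis on $H$ forces $v=0$.

*Shrinking.* The direction $d_2=-(J^{-1}F(x),\,z)$ is feasible, and along it the pair $(F,z)$ has derivative $-(F,z)$. The first three terms of $f$ are a quadratic form in this pair. The last term vanishes together with its gradient, because $v=0$. Hence

$$0\le\partial_{d_2}f=-2f. \tag{5}$$

Thus $f=0$, and $x$ solves (1) by Theorem 1. ∎

*Remark.* The original proof occupies displays (3)–(19) of [4]. It introduces multipliers for both sets of bounds and takes the inner product of two KKT equations. Substituting this into the equation for $x$, it reaches the identity [4, (11)], of which (4) is the counterpart. It then returns to the KKT system and splits the rows of $A$ according to whether $z_i=0$. One group of residuals is eliminated through the multipliers, and the rest by premultiplying by $F(x)^T$.

In the proof above, $\nabla_x f$ and $\nabla_z f$ are never formed. The residuals $AF(x)-z$ and $BF(x)$ do not enter the first step, since $d_1$ leaves them unchanged to first order. The whole second part, [4, (14)–(19)], is replaced by the homogeneity relation (5).

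The other results of [4, section 2] trade positive definiteness for more structure in the data. They are not needed for Theorem 2, but they follow quickly from its proof. The GNCP is called *feasible* if some point satisfies the first two conditions in (1).

**Definition 1.** A matrix $H$ is *row-sufficient* [5] if, whenever $v_i(H^Tv)_i\le 0$ for all $i$, all these products are zero. It is an *S-matrix* if $Hy>0$ for some $y\ge 0$.

**Theorem 3** ([4, Theorems 3–5]). *Let $(x,z,\lambda,\eta)$ be a stationary point of* (2) *with $J=F'(x)$ nonsingular, and let $H=G'(x)J^{-1}$. Then $x$ solves* (1) *in each of the following cases.*

(a) *$F$ and $G$ are affine, the GNCP is feasible, and $H$ is positive semidefinite in the null space of $B$.*

(b) *$A=I$, $B=0$, and $H$ is a row-sufficient S-matrix.*

(c) *$A=I$, $B=0$, $F$ and $G$ are affine, the GNCP is feasible, and $H$ is row-sufficient.*

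*Proof.* Define $v$ and $\theta$ as before. Relations (3) and (4) were obtained with no assumption on $H$, and (5) requires only $v=0$.

We first show that $\theta=0$. In case (a) this follows from (4). In cases (b) and (c), translate one coordinate at a time. The direction $-v_i(J^{-1}e_i,e_i)$ is feasible by (3), and stationarity in $\lambda_i$ gives $v_i\lambda_i=\rho\theta z_i\lambda_i$. Differentiating $f$ along this direction, we get

$$0\le-2\rho^2\theta^2z_i\lambda_i-2v_i(H^Tv)_i,\qquad i=1,\dots,n. \tag{6}$$

The products $v_i(H^Tv)_i$ are therefore nonpositive, and hence zero by row-sufficiency. Summing (6) over $i$ gives $\theta=0$.

In case (b), (3) now gives $v\le 0$. Choose $y\ge 0$ with $Hy>0$. The feasible direction $(J^{-1}y,y)$ gives $\langle v,Hy\rangle\ge 0$, so $v=0$. By (5), $f=0$.

In cases (a) and (c) we finish as in [4]. The term $\rho\langle z,\lambda\rangle^2$ vanishes with its gradient, so the point is stationary for the sum of the three squared norms. This sum is convex, and its minimum under the bounds is zero because the GNCP is feasible. Again $f=0$, and Theorem 1 applies in all cases. ∎

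## 3. General cones and exponents.

The proof of Theorem 2 never examines an individual coordinate, which suggests replacing the orthant by another cone. Let $\mathcal C\subseteq\mathbb{R}^q$ be a nonempty closed convex cone, and let

$$\mathcal K=\{y \mid Ay\in\mathcal C,\ By=0\}. \tag{7}$$

For $p\ge 1$, let $f_p$ be the function obtained from $f$ by replacing $\rho\langle z,\lambda\rangle^2$ with $\rho\langle z,\lambda\rangle^p$, and consider

$$\min\ f_p(x,z,\lambda,\eta)\quad\text{subject to}\quad z\in\mathcal C,\ \ \lambda\in\mathcal C^\circ. \tag{8}$$

As reported in [4], the exponent $p=1$ was treated in [2, Theorem 2.4] for the ordinary complementarity problem with a positive definite Jacobian.

**Theorem 4.** *Let $(x,z,\lambda,\eta)$ be a stationary point of* (8). *If $J=F'(x)$ is nonsingular and $H=G'(x)J^{-1}$ is positive definite in the null space of $B$, then $f_p(x,z,\lambda,\eta)=0$ and $x$ solves* (1) *for the cone* (7).

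*Proof.* Define $v$, $\theta$, $d_1$, and $d_2$ as in Theorem 2. Put $c=\rho p\,\theta^{p-1}/2\ge 0$, with $c=\rho/2$ if $p=1$, and let $g=cz-Av=\frac12\nabla_\lambda f_p$.

Stationarity in $\eta$ gives $Bv=0$. For the variable $\lambda$, all elements of $\mathcal C^\circ$ are feasible directions, and so is $-\lambda$. Hence $g\in\mathcal C^{\circ\circ}=\mathcal C$ and $\langle g,\lambda\rangle=0$, that is, $\langle Av,\lambda\rangle=c\theta$.

The direction $d_1$ is feasible, since $z-tAv=(1-tc)z+tg\in\mathcal C$ for small $t>0$. Therefore

$$0\le\partial_{d_1}f_p=-2c^2\theta-2\langle v,Hv\rangle,$$

and $v=0$. The direction $d_2$ is also feasible, and

$$0\le\partial_{d_2}f_p=-2\|AF(x)-z\|^2-2\|BF(x)\|^2-p\rho\theta^p\le-f_p .$$

Thus $f_p=0$. It follows that $F(x)\in\mathcal K$, that $G(x)=A^T\lambda+B^T\eta\in\mathcal K^\circ$, and that $\langle F(x),G(x)\rangle=\theta=0$. ∎

*Remark.* For a general $\mathcal C$ the constraints in (8) are not simple bounds. Moreover, a solution $x$ of (1) comes from a zero of $f_p$ only if $G(x)\in A^T\mathcal C^\circ+B^T\mathbb{R}^s$. This is automatic when $\mathcal C$ is polyhedral, and Theorem 4 does not depend on it.

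## 4. Conclusions.

The theorem of Andreani, Friedlander, and Santos rests on two features of their merit function. The residuals of the condition $F(x)\in\mathcal K$ are unchanged when $F(x)$ is translated within the null space of $B$ and the slack follows it. Apart from the residual of $G(x)\in\mathcal K^\circ$, the merit function is homogeneous in $F(x)$ and the slack. Nonsingularity of $F'(x)$ makes both motions available, and positive definiteness is used once, to conclude from (4) that $v=0$. Under these two hypotheses, neither polyhedrality nor the exponent $2$ is needed for stationary points to be solutions.
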